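# ExBud: Exponential Budgets for Individually Rational Exploration with Arbitrary Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is individually rational if, in every round, its lottery over arms is worth at least as much as a default arm, given everything it has observed. The best known algorithm for planning optimal exploration under this constraint takes time exponential in the number of arms, unless the priors are stochastically ordered. We settle the complexity of the general problem. Our algorithm, ExBud, replaces the per-round constraints by a single random budget. For arbitrary independent priors with finite support, it computes a policy that satisfies every constraint exactly and earns a $1-\varepsilon$ fraction of the optimal long-run welfare. Its running time is a fixed polynomial in the input size times a function of $\varepsilon$. We also prove that the problem is strongly NP-hard and has no fully polynomial scheme unless P = NP. A simple index policy achieves the ratio $1-1/e$, which is tight for that policy. With correlated priors, even approximation within an exponential factor is NP-hard.

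## 1 Introduction

A recommender system learns by sending users to options whose quality it does not yet know. Later users benefit from this exploration, while the current user bears its cost. Bahar, Ben-Porat, Leyton-Brown and Tennenholtz [2, 3, 4] proposed to protect each user by *mechanism-informed individual rationality*: conditionally on all the information held by the system, each recommendation must be as good in expectation as the user's default option. An arm that looks worse than the default can then be tried only by mixing it with one that looks better. The better arms are a scarce resource, because drawing one of them may reveal that it is bad.

Spending this resource well is a planning problem. For $K$ independent arms with $H$ possible rewards, it is solved in [2] in time $O(2^KK^2H^2)$. When the priors are stochastically ordered, sorting the arms suffices and takes time $O(K\log K)$ [3, 4]. That assumption excludes even a choice between a likely small gain and an unlikely large one. Whether unordered priors admit efficient planning has remained open. To our knowledge, neither a hardness result nor a polynomial-time approximation guarantee was known.

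We answer this question with ExBud. The method attaches an exponential clock to each arm, so that the arms with positive mean supply a scalar budget and those with negative mean consume it. Any way of spending the budget projects to an individually rational policy. We can therefore round the instance without ever relaxing the constraint. Our contributions are the following.

1. We prove that the arms with positive mean can always be used in decreasing order of their means (Theorem 2).
2. We give an index policy whose worst-case ratio is exactly $1-1/e$ (Theorem 3).
3. We give an efficient polynomial-time approximation scheme for all independent priors with finite support (Theorem 4).
4. We show that, unless P = NP, the scheme cannot be made exact or fully polynomial, and independence cannot be dropped (Theorem 5).

All proofs are in Appendix A.

*Related Work.* **Individually rational exploration** is studied in [2, 3, 4], the works closest to ours. They reduce long-run welfare to a decision process on sets of undrawn arms and show that lotteries over two arms suffice. We reprove this reduction in the form we need. Per-round constraints also appear in linear bandits [1, 13], where the aim is a frequentist regret bound.

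**Risk budgets** are used by Hamel-De le Court, Ohlmann and Belardinelli [11] for constrained Markov decision processes. They optimize in a model augmented with a scalar budget, mix with a backup action to respect it, and project the result to a policy with memory in the original model. Theorem 1 is a projection of this kind, for a budget that is random and hidden.

**Exponential clocks** were used by Kaminsky, Luks and Nelson [12] to analyse sequences of duels won with probability proportional to strength. For exponential jobs with additive profits and a common deadline, ordering by profit rate is optimal [8, 15]. Our objective is not additive. The distributional identity behind Theorem 2 is standard for phase-type laws [7].

**Stochastic knapsack and probing** admit approximation schemes that treat large and small items separately and describe each item by a short rounded vector [5, 6, 10, 14, 16]. We use both ideas. In our problem the capacity is random and revealed gradually, and the payoff depends on the arms that were never probed.

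## 2 Background

This section fixes the model of [3, 4] and the notation used later.

### 2.1 Key Concepts

**Arms.** Arm $i\in\{1,\dots,K\}$ has a reward $X_i$ that is sampled once, revealed when the arm is first drawn, and paid at every draw. The rewards are independent, except in Theorem 5(ii). Their laws have finite support and are listed as rationals in an input of length $|I|$. A default arm pays $0$. We write $\mu_i=\mathbb E X_i$ and call $w_i=|\mu_i|$ the *weight* of arm $i$.

**Policies.** In round $t$, a policy chooses a lottery $p_t$ and draws an arm from it. The policy is individually rational, or *safe*, if in every round
$$\sum_i p_t(i)\,\mathbb E[X_i\mid \text{history}]\ge 0\quad\text{almost surely.}$$
Its *welfare* $W(\pi)$ is the lower limit, as $T\to\infty$, of its expected average reward over $T$ rounds.

**Backup and risky arms.** The *backup* arms form the set $P=\{i:\mu_i>0\}$. The *risky* arms form the set $N=\{j:\mu_j<0,\ \Pr(X_j>0)>0\}$. We assume that both are nonempty, since otherwise there is nothing to plan. For numbers indexed by arms, we write $a(S)=\sum_{j\in S}a_j$.

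**Payoff.** Once a positive reward has been seen, its arm can be mixed with every other arm, so the best arm is eventually found. Accordingly, let $M=\max_{j\in N}X_j^+$ and define the *payoff* of $S\subseteq N$ by
$$f(S)=\mathbb E\big[M\,\mathbf 1\{X_j>0\text{ for some }j\in S\}\big].$$
Let $\mathcal D$ be the event that $X_i\le0$ for every arm with $\mu_i\ge0$, and let $W_0=\mathbb E[\mathbf 1_{\mathcal D^c}\max_iX_i]$.

### 2.2 The Safe Exploration Problem

**Definition 1 (Safe exploration).** Given the priors, compute $\mathrm{OPT}=\sup\{W(\pi):\pi\text{ safe}\}$ and a safe policy attaining it.

*Keys and jackpots: a motivating example.* Fix $\nu>0$ and take $n$ arms of each of three kinds.

- A backup arm pays $1$ with probability $n^{-3}$, and $0$ otherwise.
- A *key* pays $1/n$ with probability $1/n$ and has mean $-n^{-3}$.
- A *jackpot* pays $n^2$ with probability $n^{-3}$ and has mean $-(1+\nu)n^{-3}$.

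The remaining probability of each risky arm sits on the negative value that gives the stated mean. A set of $xn$ keys and $yn$ jackpots has payoff $1-e^{-x}(1-y)+o(1)$. As we will see, the backup arms pay for about $n$ keys or about $n/(1+\nu)$ jackpots. Keys have the larger mean and are far more likely to be positive. Yet they yield only $1-1/e$, while jackpots yield $1/(1+\nu)$.

## 3 ExBud: Theoretical Foundations

### 3.1 Budget Races

**Definition 2 (Race).** Each arm $i\in P\cup N$ has a hidden clock $T_i$, exponentially distributed with mean $w_i$. The clocks are independent. In continuous time, a controller assigns efforts $x_i\ge0$ to the arms that have not rung, subject to
$$\sum_{i\in P}x_i=1,\qquad \sum_{j\in N}x_j\le1 .$$
Arm $i$ *rings* when its accumulated effort reaches $T_i$. The race ends when all backup arms have rung. This happens at time $B=\sum_{i\in P}T_i$, which we call the *budget*.

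**Definition 3 (Budget policy).** A budget policy chooses its efforts from the set of rung arms and a finite memory. The memory may change at rings, and at private ticks whose rates depend on that set and on the memory. The *value* of the policy is $\mathbb E f(S)$, where $S$ is the set of risky arms that have rung at the end.

Under a budget policy, the race is a finite Markov chain in which arm $i$ rings at rate $x_i/w_i$. Let $\tau_j$ be the total effort received by a risky arm $j$, and put $\xi_j=\mathbf 1\{j\in S\}-\tau_j/w_j$. These variables are the final values of compensated counting processes with no common jumps. Revealing the backup clocks does not change their intensities. Hence, for distinct risky arms $j,k$,
$$\mathbb E[\xi_j\mid (T_i)_{i\in P}]=0,\qquad \mathbb E\,\xi_j\xi_k=0,\qquad \mathbb E\,\xi_j^2=\mathbb E\,\tau_j/w_j. \tag{1}$$

### 3.2 Budget Policies, Safety and Optimality

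Let $A\subseteq P$ be the remaining backup arms and $S\subseteq N$ the risky arms already drawn. As in [2, 4], set $V(\emptyset,S)=f(S)$ and, for $A\neq\emptyset$,
$$V(A,S)=\max_p\Big[\sum_{i\in A}p_iV(A-i,S)+\sum_{j\in N\setminus S}p_jV(A,S+j)\Big]. \tag{2}$$
The maximum is over distributions on $A\cup(N\setminus S)$ with $\sum_i p_i\mu_i\ge0$. Write $V^*=V(P,\emptyset)$.

**Theorem 1 (Projection).**

(i) *The largest value of a budget policy is $V^*$.*

(ii) *A budget policy of value $v$ projects to a safe policy of welfare $W_0+\Pr(\mathcal D)\,v$.*

(iii) *In every round, every safe policy has expected reward at most $W_0+\Pr(\mathcal D)V^*$.*

*In particular, $\mathrm{OPT}=W_0+\Pr(\mathcal D)V^*$.*

The projection draws arm $i$ with probability proportional to $x_i/w_i$. Safety then says exactly that the budget is consumed no faster than it is supplied.

The order of the backup arms has no effect on $B$. It does affect what the controller learns about $B$ during the race. One order is always best.

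**Theorem 2 (Heaviest backup first).** *For any payoff function on the subsets of $N$, some optimal budget policy is memoryless, always works on the heaviest remaining backup arm, and works on at most one risky arm at a time.*

Thus (2) can be solved on $(|P|+1)2^{|N|}$ states. If the risky arms have only $d$ distinct priors, $K^{O(d)}$ states suffice.

*From safe exploration to scheduling.* Since $W_0\ge0$, a budget policy of value at least $rV^*$, with $r\le 1$, gives welfare at least $r\cdot\mathrm{OPT}$. It remains to schedule the risky arms.

## 4 Safe Exploration through Budget Policies

In this section and its proofs, we rescale the rewards so that $\mathbb EM=1$. Separately, we rescale the weights so that $\mathbb EB=1$. Neither operation changes the projected lotteries or the ratio of two values.

### 4.1 An Index Policy

Define
$$a_j=f(\{j\})\in(0,1],\qquad \rho_j=\frac{a_j}{w_j},\qquad \bar u=\max\Big\{\sum_j\rho_jt_j:\ 0\le t_j\le w_j,\ \sum_jt_j\le1\Big\}.$$
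The *index policy* works on the risky arms one at a time, in decreasing order of $\rho_j$, and on the heaviest remaining backup arm.

**Theorem 3 (Index policy).** *The value $v$ of the index policy satisfies*
$$v\ge(1-1/e)V^*,\qquad v\ge(1-3\bar u)V^*,\qquad v\ge\tfrac18\min(1,\bar u).$$
*Its welfare is therefore at least $(1-1/e)\mathrm{OPT}$. No larger constant holds for this policy.*

Intuitively, either the index policy is already almost optimal, or $V^*$ is large enough for an additive approximation to suffice.

### 4.2 The Approximation Scheme

To obtain an additive approximation, we first describe each risky arm by a bounded number of parameters.

**Lemma 1 (Product form).** *Let $L\ge2$ be an integer and $\delta=1/L$. In time polynomial in $|I|$ and $L$, one can compute numbers $\lambda_k$ and $y_{jk}\in[0,a_j]$, for $j\in N$ and $1\le k\le L^2+2$, such that $\sum_k|\lambda_k|\le3L$ and*
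$$\Big|1-f(S)-\sum_k\lambda_k\prod_{j\in S}(1-y_{jk})\Big|\le5\delta\qquad\text{for all }S\subseteq N.$$

**Algorithm 1: ExBud, with accuracy $\varepsilon\in(0,1)$.**

1. If $\bar u\le\varepsilon/3$, return the projection of the index policy.
2. Set
$$L=\lceil456/\varepsilon^2\rceil,\quad \delta=\frac1L,\quad \Gamma=9L^3,\quad \eta=\frac{\delta}{3L\Gamma},\quad C=\Gamma L\,(1+1/\eta)^{L^2+2}.$$
Let $\sigma$ be the largest power of two with $C\Gamma\sigma\le\eta^2$.
3. **Slow.** The *mass* $\alpha_j\le 1$ of a risky arm is the least power of two that is at least $a_j$. Its *speed* is $s_j=\alpha_j/w_j$. Put $\hat s_j=\min(\Gamma,\delta\lfloor s_j/\delta\rfloor)$. The *slowed race* discards the arms with $\hat s_j=0$ and gives the others weight $\alpha_j/\hat s_j$.
4. **Round.** Let $\theta_{jk}\in[0,1]$ be $y_{jk}/\alpha_j$ rounded down to a multiple of $\eta$. Replace the payoff by
$$g(S)=1-\sum_k\lambda_k\prod_{j\in S}(1-\alpha_j\theta_{jk}).$$
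The *class* of arm $j$ is $(\hat s_j,(\theta_{jk})_k)$. There are at most $C$ classes.
5. **Merge.** Call a risky arm *small* if its mass is at most $\sigma$. If the small arms of a class have total mass $Z$, replace them by $\lfloor Z/\sigma\rfloor$ arms of that class, each of mass $\sigma$. With the same formulas for weights and for $g$, this defines the *merged race*.
6. **Solve.** By dynamic programming, find the best policy of the merged race that uses the heaviest backup first and stops working on risky arms after $1/(\eta\sigma)$ of them have rung.
7. **Lift.** Transfer this policy to the slowed race (Lemma 4), multiply its effort on each risky arm $j$ by $\hat s_j/s_j$, and return its projection.

**Theorem 4 (Safety and near-optimality).** *ExBud runs in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}\mathrm{poly}(|I|)$. It computes a safe policy $\pi$ and a number $\widehat W$ with*
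$$(1-\varepsilon)\,\mathrm{OPT}\le\widehat W\le W(\pi).$$
*Every lottery of $\pi$ involves at most two arms.*

## 5 Hardness

**Theorem 5 (Limits of efficient planning).**

(i) *There is a constant $c$ such that approximating $\mathrm{OPT}$ with relative error $K^{-c}$ is NP-hard. This holds with all numbers written in unary, a single backup arm, and risky arms that share the same mean and the same probability of being positive.*

(ii) *If the rewards may be correlated, with their joint law listed explicitly, then approximating $\mathrm{OPT}$ within a factor $2^{K^c}$ is NP-hard for every constant $c$.*

The proof of (i) also shows that, unless P = NP, no polynomial-time rule always selects an optimal next risky arm. This includes indices that are recomputed after each draw.

## 6 Conclusion

Individually rational exploration with independent priors is strongly NP-hard, but it has an efficient approximation scheme that keeps every constraint exact. The running time of the scheme is doubly exponential in $\mathrm{poly}(1/\varepsilon)$, so the index policy is the practical choice. It remains open whether this dependence can be made singly exponential, and whether exact planning is still hard for priors with a bounded number of atoms.

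## A Theoretical Analysis

### A.1 Proof of Theorem 1

**Part (i).** Fix a state with $A\ne\emptyset$. The map $x\mapsto p$ with $p_i\propto x_i/w_i$ is a bijection from effort vectors to the distributions allowed in (2). Its inverse is $x_i=p_iw_i/\sum_{k\in A}p_kw_k$. Subtracting $V(A,S)$ from both sides of (2) therefore gives
$$0=\max_x\Big[\sum_{i\in A}x_i\frac{V(A-i,S)-V(A,S)}{w_i}+\sum_{j\in N\setminus S}x_j\frac{V(A,S+j)-V(A,S)}{w_j}\Big]. \tag{3}$$
The bracket is the drift of $V$ along the race. So $V$ is a bounded supermartingale under every budget policy, and a martingale under the memoryless policy that picks a maximizer. Optional stopping at $B$ proves (i). This argument applies to any payoff function.

**Part (ii).** Simulate the jump chain of the race. At each jump, first decide privately, with the correct probability, whether it is a tick. If it is, update the memory. If it is not, play the lottery $p_i\propto x_i/w_i$ and treat the drawn arm as having rung.

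This lottery involves only undrawn arms, whose posterior means equal their prior means. Its expected reward is a positive multiple of $\sum_Px_i-\sum_Nx_j\ge0$, so it is safe. After at most $K$ rounds, all backup arms have been drawn. The set $S$ of drawn risky arms has the same law as in the race and is independent of the rewards.

Next, draw all arms of mean zero. If no positive reward has been seen, play the default arm forever. Otherwise, take a known positive arm and mix it with each undrawn arm in turn, with a small enough probability to be safe, until that arm is drawn. Then play the best arm forever.

Exploration ends almost surely. The final reward per round is $\max_iX_i$ on $\mathcal D^c$, and $M\mathbf 1\{\exists j\in S:X_j>0\}$ on $\mathcal D$. The event $\mathcal D$ is independent of $S$ and of the risky rewards, so bounded convergence gives (ii).

**Part (iii).** The claim is immediate if $\Pr(\mathcal D)=0$. Otherwise every arm can be nonpositive. Let $\tilde X_i=X_i$ when $X_i\le0$, and let $\tilde X_i$ be a fresh sample from the law of $X_i$ given $X_i\le0$ when $X_i>0$. Then $(\tilde X_i)_i$ is independent of $(X_i^+)_i$.

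Run the safe policy a second time, with the same randomness, on the rewards $\tilde X_i$. Let $(\tilde A_t,\tilde S_t)$ be its state after round $t$. The two runs agree until the true run first draws a positive arm. Thus, on $\mathcal D$, the true reward in round $t$ is at most $M\mathbf 1\{\exists j\in\tilde S_t:X_j>0\}$. By independence, the expected reward in that round is at most $W_0+\Pr(\mathcal D)\,\mathbb Ef(\tilde S_t)$.

Every history of the second run is possible in the true model, so its lotteries are safe. At these histories, all arms outside $\tilde A_t\cup(N\setminus\tilde S_t)$ have nonpositive posterior mean, and drawing them leaves the state unchanged. Conditionally on a change of state, the lottery is therefore allowed in (2). No change is possible when $\tilde A_t=\emptyset$. Hence $V(\tilde A_t,\tilde S_t)$ is a supermartingale.

Finally, $V(A,S)\ge f(S)$, because (2) allows drawing only backup arms. It follows that $\mathbb Ef(\tilde S_t)\le V^*$. ∎

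### A.2 Proof of Theorem 2

The maximum in (3) is attained by choosing one backup arm and, separately, at most one risky arm. It is enough to prove that, for distinct $i,k\in A$ with $w_i\ge w_k$,
$$\frac{V(A,S)-V(A-i,S)}{w_i}\le\frac{V(A,S)-V(A-k,S)}{w_k}. \tag{4}$$

Let $r=w_k/w_i$, and let $\chi$ be an independent Bernoulli variable of mean $1-r$. The variable $T_k+\chi T_i$ is exponential with mean $w_i$, because its Laplace transform is
$$\frac1{1+zw_k}\Big(r+\frac{1-r}{1+zw_i}\Big)=\frac1{1+zw_i}.$$

Take an optimal memoryless policy for the race started at $(A-k,S)$, and use it as follows.

- If $\chi=1$, run it in the race $(A,S)$. Send the effort intended for $i$ first to $k$ and then to $i$. Report a ring of $i$ when both have rung.
- If $\chi=0$, run it in the race $(A-i,S)$, with $k$ in place of $i$.

Each case defines a budget policy for its race. Averaged over $\chi$, the simulated policy faces independent clocks with exactly the laws of the race $(A-k,S)$. Therefore
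$$V(A-k,S)\le(1-r)V(A,S)+rV(A-i,S),$$
which rearranges to (4). ∎

### A.3 Proof of Theorem 3

Let $q_j=\Pr(X_j\le0)>0$ and $m(R)=\mathbb E\max_{j\in R}X_j^+$, with $m(\emptyset)=0$. Independence gives
$$\mathbb EM-f(S)=m(N\setminus S)\prod_{j\in S}q_j. \tag{5}$$
We begin with a lemma on the payoff.

**Lemma 2.** *The function $f$ is monotone and submodular, and $f(S\cup S')\le f(S)+a(S')$. Moreover,*
$$1-\prod_{j\in S}(1-a_j)\le f(S)\le\min(1,a(S)).$$

*Proof.* The number $f(S)$ is the probability of $\bigcup_{j\in S}\{X_j>0\}$ under the measure with density $M$. This proves everything except the lower bound.

For $j\in R$, the difference $m(R)-m(R-j)=\mathbb E(X_j-\max_{k\in R-j}X_k^+)^+$ is nonincreasing in $R$. Since $m(R)\le m(N)=1$,
$$m(R-j)\le m(R)-\big(1-m(N-j)\big)\le m(R)\,m(N-j).$$
By induction, $m(N\setminus S)\le\prod_{j\in S}m(N-j)$. Now apply (5), noting that $1-a_j=q_j\,m(N-j)$. ∎

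We now prove the theorem. Define
$$u(t)=\mathbb E\max\Big\{\sum_j\rho_jt_j:\ 0\le t_j\le T_j,\ \sum_jt_j\le t\Big\}.$$
This function is concave and nondecreasing, with $u(0)=0$.

**An upper bound on $V^*$.** Every budget policy satisfies $\tau_j\le T_j$ and $\sum_j\tau_j\le B$. By (1), $\mathbb E[a(S)\mid B]=\mathbb E[\sum_j\rho_j\tau_j\mid B]\le u(B)$. Lemma 2 then gives
$$V^*\le\bar V:=\mathbb E\min(1,u(B)).$$

**A lower bound on $v$.** Number the risky arms in index order and let the policy run without a deadline. Let $k(t)$ be the number of risky rings by time $t$. This process is independent of $B$. Put $\Pi(t)=\prod_{j\le k(t)}(1-a_j)$ and $\rho(t)=\rho_{k(t)+1}$, with $\rho_{|N|+1}=0$.

The index order solves the maximization defining $u$, so $u'(t)=\mathbb E\rho(t)$. Both $\Pi(t)$ and $\rho(t)$ are nonincreasing functions of $k(t)$, so their covariance is nonnegative. Thus
$$\frac{d}{dt}\mathbb E\Pi(t)=-\mathbb E[\Pi(t)\rho(t)]\le-u'(t)\,\mathbb E\Pi(t).$$
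It follows that $\mathbb E\Pi(t)\le e^{-u(t)}$. By Lemma 2,
$$v\ge\mathbb E\big[1-e^{-u(B)}\big]\ge(1-1/e)\bar V. \tag{6}$$

**The bounds involving $\bar u$.** We have $\bar u/2\le u(1)\le\bar u$. For the upper bound, the expectation of an optimal vector for $u(1)$ is feasible for $\bar u$. For the lower bound, multiply each coordinate of an optimal vector for $\bar u$ by $\min(1,T_j/w_j)$, which has mean $1-1/e$.

Concavity and monotonicity give $u(1)\min(1,t)\le u(t)\le u(1)\max(1,t)$. Also $\mathbb EB^2=1+\sum_Pw_i^2\le2$, so $\mathbb E\min(1,B)\ge\mathbb E[B-B^2/4]\ge1/2$. Hence
$$\bar V\ge\tfrac12\min(1,u(1)),\qquad \mathbb E\,u(B)^2\le3u(1)^2.$$
The first inequality and (6) give $v\ge\min(1,\bar u)/8$. If $\bar u\le1$, then $u(1)\le2\bar V$. Using $1-e^{-z}\ge z-z^2/2$ in (6), we obtain
$$v\ge\bar V-\tfrac32u(1)^2\ge(1-3\bar u)\bar V.$$
This proves the second claimed bound when $\bar u\le1/3$, and that bound is trivial otherwise.

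**Tightness.** In the example of Section 2.2, $W_0\to0$, $\Pr(\mathcal D)\to1$ and $\mathbb EM\to1$. Every risky arm has $a_j=(1+o(1))/n$, so for large $n$ the index policy starts with the keys. By the law of large numbers for the clocks, it draws $(1-o(1))n$ keys and $o(n)$ jackpots. Its welfare tends to $1-1/e$. Starting with the jackpots gives welfare tending to $1/(1+\nu)$, and $\nu>0$ is arbitrary. ∎

### A.4 Proof of Lemma 1

Let $F_j(z)=\Pr(X_j\le z)$, $G(z)=\prod_{j\in N}F_j(z)$ and $h_j=\mathbb E(X_j-L)^+\le1$. For $R=N\setminus S$, we split the integral
$$m(R)=\int_0^\infty\Big(1-\prod_{j\in R}F_j(z)\Big)dz$$
at $L$.

**Below $L$.** The integrand is monotone with values in $[0,1]$. So this part is within $\delta$ of $L-\delta\sum_{k=1}^{L^2}\prod_{j\in R}F_j(k\delta)$.

**Above $L$.** Put $b_R(z)=\sum_{j\in R}(1-F_j(z))$. Markov's inequality gives $1-G(z)\le\delta\le1/2$. Therefore
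$$b_R(z)\le-\ln G(z)\le2(1-G(z))\le2\delta,$$
and $h(N)=\int_L^\infty b_N\le2\,\mathbb EM=2$. The integrand lies between $b_R-b_R^2/2$ and $b_R$. So this part is within $2\delta$ of $h(R)=h(N)-h(S)$. The same inclusion–exclusion bound gives
$$\Big|h(S)-L\Big(1-\prod_{j\in S}(1-\delta h_j)\Big)\Big|\le\frac{\delta\,h(S)^2}2\le2\delta.$$

**Combining the parts.** By (5), $1-f(S)$ is within $5\delta$ of
$$h(N)\prod_{j\in S}q_j+L\prod_{j\in S}q_j(1-\delta h_j)-\delta\sum_{k=1}^{L^2}G(k\delta)\prod_{j\in S}\frac{q_j}{F_j(k\delta)}.$$
This expression defines $\lambda_k$ and $y_{jk}$, and $\sum_k|\lambda_k|\le2+2L\le3L$.

Each factor indexed by $j$ lies in $[q_j(1-\delta h_j),1]$. Moreover,
$$1-m(N-j)\ge h_j\Pr\Big(\max_{k\in N-j}X_k^+\le L\Big)\ge(1-\delta)h_j\ge\delta h_j.$$
Thus $q_j(1-\delta h_j)\ge q_j\,m(N-j)=1-a_j$, which shows that $y_{jk}\in[0,a_j]$. ∎

### A.5 Proof of Theorem 4

We first control the slowing and merging steps. All races below have the same backup arms.

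**Lemma 3 (Slowing).** *With payoff $f$, the slowed race has optimal value at least $V^*-4\delta$.*

*Proof.* **Capping the speeds at $\Gamma$.** Let $J=\{j:s_j>\Gamma\}$. If $a(J)\le L$, put $J_0=J$. Otherwise let $J_0$ be a minimal subset of $J$ with $a(J_0)>L$. In the latter case, Lemma 2 gives $f(J_0)\ge1-e^{-L}\ge1-\delta$. In both cases,
$$\alpha(J_0)\le2(L+1)\le3L,\qquad f(J_0\cup S')\ge f(J\cup S')-\delta\quad\text{for all }S'.$$

In the capped race, simulate an optimal policy of the original race, using private clocks for the arms of $J$. When it gives effort $x_j$ to a risky arm outside $J$, give that arm effort $(1-\delta)x_j$ and also report a false ring at rate $\delta x_j/w_j$.

The simulated run has its original law. Given this run, each reported risky ring outside $J$ is true independently with probability $1-\delta$. Let $S$ be the reported set, and let $S'$ be the set of true rings outside $J$. Add the elements of $S\setminus J$ to $J$ in a fixed order. By submodularity, omitting earlier elements can only increase the marginal gain of a later one. Hence
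$$\mathbb Ef(J\cup S')\ge(1-\delta)\,\mathbb Ef(J\cup S)\ge V^*-\delta.$$

Give the spare effort $\delta$ to the arms of $J_0$, one after another. The time $\Theta$ needed to ring them all is independent of $B$, and $\mathbb E\Theta=\alpha(J_0)/(\delta\Gamma)\le\delta/3$. For $t>0$,
$$\Pr(B\le t)\le e\,\mathbb E e^{-B/t}=e\prod_{i\in P}(1+w_i/t)^{-1}\le et.$$
So $\Pr(B\le\Theta)\le\delta$. Since $0\le f\le1$, the capped race has optimal value at least $V^*-3\delta$.

**Rounding the speeds.** In the slowed race, simulate an optimal policy of the capped race. Keep its efforts, and report false rings of each risky arm $j$ at rate $x_j(\min(s_j,\Gamma)-\hat s_j)/\alpha_j$. The expected total mass of false rings is at most $\delta\,\mathbb EB=\delta$. Since $a_j\le\alpha_j$, Lemma 2 bounds the further loss by $\delta$. ∎

In the slowed and merged races, all speeds are at most $\Gamma$. By (1), every policy of either race satisfies
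$$\mathbb E\,\alpha(S)=\mathbb E\sum_j\hat s_j\tau_j\le\Gamma. \tag{7}$$

**Lemma 4 (Merging).** *A budget policy of the slowed race can be transferred to the merged race, and conversely, with a change of at most $\delta$ in $\mathbb Eg(S)$.*

*Proof.* The two races differ only in their small arms. Simulate the source policy in the target race, using the real clocks for all common arms and private clocks for the small arms of the source. Whatever effort the source gives to the small arms of class $c$ goes to the first unrung small arm of class $c$ in the target. If there is none, that effort is discarded.

For the small arms of class $c$, let $Y_c$ and $Y_c'$ be the final rung masses in the source and the target. Let $\tau_c\ge\tau_c'$ be the corresponding total efforts. Put
$$\Delta_c=Y_c-\hat s_c\tau_c,\qquad\Delta_c'=Y_c'-\hat s_c\tau_c'.$$
Then $Y_c'-Y_c\le\Delta_c'-\Delta_c$, with equality unless the target has run out of small arms of class $c$. If it has run out, then $Y_c'\ge Y_c-\sigma$, because the available masses differ by at most $\sigma$. In either case,
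$$|Y_c-Y_c'|\le|\Delta_c|+|\Delta_c'|+\sigma.$$

We have $\Delta_c=\sum_j\alpha_j\xi_j$, summed over the small source arms of class $c$. By (1) and (7),
$$\sum_c\mathbb E\Delta_c^2=\sum_{j\text{ small}}\alpha_j\hat s_j\,\mathbb E\tau_j\le\sigma\Gamma.$$
Cauchy–Schwarz gives $\sum_c\mathbb E|\Delta_c|\le\sqrt{C\sigma\Gamma}\le\eta$. The same bound holds for the $\Delta'_c$.

For numbers $z_j\in[0,\sigma]$, we have $|\prod_j(1-z_j)-e^{-\sum_jz_j}|\le\frac\sigma2\sum_jz_j$. Apply this to the small arms in each product defining $g$. The factors of the common arms agree in the two runs, and $\theta_{jk}\in[0,1]$ depends only on the class of $j$. So each product changes by at most
$$\sum_c|Y_c-Y_c'|+\frac\sigma2\sum_c(Y_c+Y_c').$$
The expectation of this quantity is at most $2\eta+C\sigma+\sigma\Gamma\le4\eta$. Therefore $\mathbb Eg(S)$ changes by at most $12L\eta\le\delta$. ∎

We now prove the theorem. Safety follows from Theorem 1(ii). The returned policy works on one backup arm and at most one risky arm at a time, so its lotteries involve at most two arms.

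**Value when $\bar u\le\varepsilon/3$.** By Theorem 3, the index policy has value at least $(1-\varepsilon)V^*$. This value $\hat v$ can be computed exactly by a recursion on $O(K^2)$ states.

**Value when $\bar u>\varepsilon/3$.** Theorem 3 gives $V^*\ge\varepsilon/24$. Lemma 1 gives $|f(S)-g(S)|\le5\delta+3L\eta\,\alpha(S)$. By (7), every policy of the slowed race therefore satisfies
$$|\mathbb Ef(S)-\mathbb Eg(S)|\le6\delta. \tag{8}$$
By Lemma 3, (8) and Lemma 4, the merged race has optimal value at least $V^*-11\delta$. By Theorem 2, this optimum is attained with the heaviest backup first.

Every risky arm of the merged race has mass at least $\sigma$. By (7) and Markov's inequality, more than $1/(\eta\sigma)$ risky rings occur with probability at most $\Gamma\eta$. The range of $g$ has length at most $3L$, so the restriction in step 6 costs at most $3L\Gamma\eta=\delta$. The value $v_0$ found in that step is thus at least $V^*-12\delta$.

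Multiplying efforts by $\hat s_j/s_j\le1$ reproduces the slowed race exactly inside the original one. By Lemma 4 and (8), the lifted policy has value at least
$$\hat v:=v_0-7\delta\ge V^*-19\delta\ge V^*-\varepsilon^2/24\ge(1-\varepsilon)V^*.$$
In both cases, undo the rescaling and set $\widehat W=W_0+\Pr(\mathcal D)\hat v$.

**Running time.** In the merged race, arms with the same class and mass are interchangeable. There are at most $C'=C(1+\log_2(1/\sigma))$ such types. A state of step 6 records the number of rung backup arms and the number of rung arms of each type. The number of states is at most
$$(K+1)\big(1+1/(\eta\sigma)\big)^{C'}=K\cdot2^{2^{O(L^2\log L)}}.$$
Each state has at most $C'+1$ actions. The recursion has depth at most $K$ and uses $O(KC')$ distinct rational transition probabilities, so its numbers have length polynomial in $|I|$ and $C'$. All other steps fit within the same bound. When the policy is executed, each private tick retires one simulated arm, so there are at most $K$ ticks. ∎

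### A.6 Proof of Theorem 5

**Part (i).** We reduce from *min sum vertex cover*, which is NP-hard [9]. Given a graph with $n\ge2$ vertices and edge set $E$, the task is to order the vertices so as to minimize
$$\mathrm{cost}=\sum_{\{j,k\}\in E}\min(\text{position of }j,\ \text{position of }k)=\sum_{l=0}^{n-1}\mathrm{ed}(R_l).$$
Here $R_l$ is the set of vertices after position $l$, and $\mathrm{ed}(R)$ counts the edges inside $R$.

*The priors.* Number the non-edges $1,\dots,r$. Put $H=3r+1$ and $\zeta=1/(17H^4n^4)$. On $\{0,\dots,H-1\}$, let $\psi(z)=3(H-z)$. For each vertex $j$, obtain $\psi_j$ from $\psi$ by adding $(1,-2,1)$ at positions $(3b-2,3b-1,3b)$, for every non-edge $b$ that contains $j$.

Each $\psi_j$ is positive and nonincreasing, with $\psi_j(0)=3H$. The added patterns have disjoint supports and are orthogonal to affine functions. Hence, for $j\ne k$,
$$\sum_z\psi_j(z)=\sum_z\psi(z),\qquad\langle\psi_j,\psi_k\rangle=\|\psi\|^2+6-6\cdot\mathbf 1\{\{j,k\}\in E\}.$$

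Vertex $j$ becomes a risky arm with values in $\{-1,1,\dots,H\}$ and $\Pr(X_j>z)=\zeta\psi_j(z)$ for $z=0,\dots,H-1$. All these arms have $q_j=q:=1-3H\zeta$ and the same weight $w=q-\zeta\sum_z\psi(z)\in[1/2,1]$. The single backup arm pays $0$ or $2/\zeta$ with equal probability. All rewards, numerators and denominators are polynomially bounded in $n$.

*The value of an order.* We have $m(R)=\sum_z\big(1-\prod_{j\in R}(1-\zeta\psi_j(z))\big)$. Inclusion–exclusion up to third order gives
$$\big|m(R)-\phi(|R|)-6\zeta^2\mathrm{ed}(R)\big|\le\frac{H(3Hn\zeta)^3}{6},$$
where $\phi(k)=\zeta k\sum_z\psi(z)-\zeta^2\binom k2(\|\psi\|^2+6)$.

With one backup arm, the policy of Theorem 2 follows a fixed list of risky arms. Since $f$ is monotone, we may extend the list to all of them. Each successive risky arm rings before the backup arm with probability $\beta=1/(1+\zeta w)$, and $\zeta/4\le1-\beta\le\zeta$. By (5), the value $v$ of an order satisfies
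$$\frac{\mathbb EM-v}{1-\beta}=\sum_{l=0}^{n-1}(\beta q)^l\,m(R_l).$$
Let $\Phi=\sum_{l<n}(\beta q)^l\phi(n-l)$, which does not depend on the order. Since $1-(\beta q)^l\le4Hn\zeta$ and $\mathrm{cost}\le n^3/2$,
$$\Big|\frac{\mathbb EM-v}{1-\beta}-\Phi-6\zeta^2\,\mathrm{cost}\Big|\le\big(12Hn^4+4.5H^4n^4\big)\zeta^3\le\zeta^2. \tag{9}$$
The cost is an integer, so every order of maximum value has minimum cost.

*The required accuracy.* By Theorem 1, $\mathrm{OPT}=W_0+V^*/2$. The numbers $W_0$, $\mathbb EM$ and $\Phi$ can be computed exactly in polynomial time. An estimate of $\mathrm{OPT}$ within $\zeta^3/8$ gives $(\mathbb EM-V^*)/(1-\beta)$ within $\zeta^2$. By (9), it gives the minimum cost within $1/3$, and hence exactly. Since $\mathrm{OPT}\le2/\zeta$, relative error $\zeta^4/16=K^{-O(1)}$ is enough.

**Part (ii).** Take a set cover instance with sets $U_1,\dots,U_{K-2}\subseteq\{1,\dots,n\}$ and target size $k\le K-2$. Let $\beta\in(0,1/2)$ and $\zeta=\beta^{k+1}$. Let $\omega$ be uniform on $\{0,\dots,n\}$. The arms are as follows.

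- A backup arm, independent of $\omega$, pays $1$ with probability $\zeta$ and $0$ otherwise.
- *Test* $j$ pays $-(\zeta/\beta)(1+\mathbf 1\{\omega\in U_j\})$.
- The *prize* pays $1$ if $\omega=0$ and $-3$ otherwise.

Suppose that a cover of size $k$ exists. Mix the backup arm with each test of the cover in turn, giving the test probability $\beta/3$. These lotteries are safe while the backup arm is undrawn. With probability $(\beta/3)^k$, all these tests are drawn first, which reveals whether $\omega=0$. Play the prize forever if it is known to be positive, and the default arm in every other case. This shows that $\mathrm{OPT}\ge(\beta/3)^k/(n+1)$.

Suppose now that no such cover exists. Condition on $\omega=0$ and on the backup arm paying $0$. Stop a safe policy at its first draw of the backup arm, its first draw of the prize, or its $(k+1)$-st draw of a test.

Before stopping, some element is uncovered, so the prize has posterior mean at most $-1$. Every test has posterior mean at most $-\zeta/\beta$. Safety therefore forces
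$$p(\text{tests})\le\beta\,p(\text{backup}),\qquad p(\text{prize})\le\zeta\,p(\text{backup}).$$
The policy stops at the prize with probability at most $\zeta$, and at a test with probability at most $\beta^{k+1}$. If it stops at the backup arm, it can never draw a test or the prize afterwards.

Rewards are at most $1$. A positive reward requires either that the backup arm pays $1$, or that $\omega=0$ and the prize is drawn. Hence $\mathrm{OPT}\le2\zeta+\beta^{k+1}=3\beta^{k+1}$.

The two cases differ by a factor of at least $1/(3^{k+1}(n+1)\beta)$. For any integer constant $c$, the choice $\beta=2^{-K^c}/(3^{k+2}(n+1))$ makes this factor exceed $2^{K^c}$ and keeps the input of polynomial length. ∎
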